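# On compositions of resolvents of α-monotone operators in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Hilbert space, every composition of resolvents of strongly monotone operators is a strict contraction. Huang, Peng and Tang recovered linear convergence for a single resolvent in Banach spaces by measuring strong monotonicity against the duality mapping. We ask what happens when different resolvents are composed, in a uniformly convex and uniformly smooth space. Fixed points are always unique exactly in Hilbert spaces. They always form a nonempty compact set exactly in spaces with Kalton's property (L). In $L_p[0,1]$, $p\ne2$, two proximal mappings with arbitrarily large monotonicity constant can reproduce any Lipschitz self-mapping of the Hilbert ball, so their composition can have no fixed point. In every infinite-dimensional non-Hilbert space, finite compositions approximate all continuous mappings on compact sets.

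## 1. Introduction

Let $X$ be a real Banach space with duality mapping $J$, and let $A,B:X\rightrightarrows X^*$ be maximally monotone. One of the simplest methods that treats $A$ and $B$ separately is the backward–backward iteration
$$x_{n+1}=J_BJ_Ax_n,\qquad J_A=(J+A)^{-1}J. \tag{1.1}$$
In Hilbert spaces it was analysed by Bauschke, Combettes and Reich [3]. If both operators are strongly monotone there, both resolvents are strict contractions, and (1.1) converges linearly to the unique fixed point. See [13] for the weaker hypothesis of uniform monotonicity.

In Banach spaces, Kohsaka and Takahashi [9] identified resolvents with mappings of firmly nonexpansive type. Reich [14] treated products of Bregman-type mappings that have a *common* fixed point. Bauschke, Combettes and Noll [2] alternated a left and a right Bregman proximal mapping, which is a different iteration from (1.1).

Recently, Huang, Peng and Tang [7] called $A$ *$\alpha$-monotone* if
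$$\langle x-y,u-v\rangle\ge\alpha\langle x-y,Jx-Jy\rangle\qquad(u\in Ax,\ v\in Ay).$$
For $\alpha>0$ they showed that $J_A$ contracts the Bregman distance to its fixed point by the factor $1/(1+\alpha)$. This is an estimate for one resolvent at one point. It says nothing about two resolvents with different fixed points, and leads to the following question.

*How much of the contraction principle survives when resolvents of $\alpha$-monotone operators, $\alpha>0$, are composed?*

We know of no earlier treatment of this question. For uniformly convex and uniformly smooth spaces, our answers are as follows.

(i) Compositions of two resolvents always have at most one fixed point if and only if $X$ is a Hilbert space. We find the exact threshold on $\alpha$ for uniqueness. It is infinite unless $J$ is Lipschitz and strongly monotone in the classical sense (Theorem 3.1).

(ii) Finite compositions always have a nonempty compact fixed point set if and only if $X$ has property (L) (Theorem 3.2). This covers $\ell_p$.

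(iii) In $L_p[0,1]$, $p\neq2$, the iteration (1.1) can simulate every Lipschitz self-mapping of the Hilbert ball, for every $\alpha>0$ and with $A,B$ subdifferentials (Theorem 3.6). It may have no approximate fixed point sequence.

(iv) If $X$ is infinite-dimensional and not a Hilbert space, finite compositions are dense among all continuous mappings in the compact-open topology (Theorem 4.1).

Section 2 collects the tools. Section 3 proves (i)–(iii), Section 4 proves (iv), and Section 5 states what remains open.

## 2. Preliminaries

Throughout, $X\ne\{0\}$ is real, uniformly convex and uniformly smooth. We use the following standard facts [5, 16].

1. $J$ is the gradient of $\frac12\|\cdot\|^2$. It is bijective, and $J(tx)=tJx$ for $t\in\mathbb R$.
2. $J^{-1}$ is the duality mapping of $X^*$. Both $J$ and $J^{-1}$ are uniformly continuous on bounded sets.
3. $\langle x-y,Jx-Jy\rangle\ge(\|x\|-\|y\|)^2$. For bounded sequences, $\langle x_n-y_n,Jx_n-Jy_n\rangle\to0$ implies $\|x_n-y_n\|\to0$.
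4. The duality mapping of a closed subspace $Z$ is $J^Zz=(Jz)|_Z$.

Following [7], a mapping $T:D\to X$, $D\subset X$, is of *$\sigma$-firmly nonexpansive type* if
$$\langle Tx-Ty,Jx-Jy\rangle\ge\sigma\langle Tx-Ty,JTx-JTy\rangle\qquad(x,y\in D). \tag{2.1}$$
We shorten this to *$\sigma$-firm*. Let $\mathcal R_\sigma$ be the set of $\sigma$-firm mappings defined on all of $X$, and put $\mathcal R=\bigcup_{\sigma>1}\mathcal R_\sigma$.

**Lemma 2.1** (Rockafellar [15]). *If $M$ is maximally monotone and $\sigma>0$, then $(\sigma J+M)^{-1}$ is single-valued and defined on all of $X^*$.*

**Lemma 2.2.** *Every $\sigma$-firm mapping on a nonempty set extends to a member of $\mathcal R_\sigma$. Moreover, $\mathcal R_{1+\alpha}$ is the set of resolvents of the operators $M+\alpha J$ with $M$ maximally monotone.*

*Proof.* Inequality (2.1) says that $\{(Tx,Jx-\sigma JTx):x\in D\}$ is monotone. Let $M$ be a maximally monotone extension. Then $(\sigma J+M)^{-1}J$ extends $T$. For every maximally monotone $M$, this formula defines a member of $\mathcal R_\sigma$. ∎

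The operators $M+\alpha J$ are exactly the maximally $\alpha$-monotone operators [7]. Thus $\mathcal R$ is the class of resolvents in our question.

**Lemma 2.3.** *Each $T\in\mathcal R_\sigma$ satisfies $\|Tx\|\le\sigma^{-1}\|x\|+3\|T0\|$ and is uniformly continuous on bounded sets.*

*Proof.* Put $t=\|Tx\|$ and $a=\|T0\|$. Taking $y=0$ in (2.1) gives
$$(t+a)\|x\|\ge\sigma(t-a)^2\ge\sigma(t+a)(t-3a).$$
Uniform continuity now follows from (2.1) and facts 2 and 3. ∎

**Definition 2.4** (Kalton [8]). The space $X$ has *property (L)* if $\|x+h_n\|-\|x+k_n\|\to0$ whenever $x\in X$, the sequences $(h_n),(k_n)$ are weakly null, and $\|h_n\|-\|k_n\|\to0$.

Hilbert spaces and finite-dimensional spaces have property (L). So does $\ell_p$, where $\|x+h_n\|^p-\|x\|^p-\|h_n\|^p\to0$.

**Lemma 2.5** (Benyamini–Sternfeld [4]). *The closed unit ball of $\ell_2$ has a Lipschitz self-mapping $F$ with $\inf_\xi\|F\xi-\xi\|>0$.*

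## 3. Fixed points of compositions of resolvents

We treat uniqueness first, then existence and compactness, and finally the failure of existence.

### 3.1. Uniqueness of fixed points

For pairs $\mathbf x=(x_1,x_2)$ and $\mathbf y=(y_1,y_2)$, write $[\mathbf x,\mathbf y]=\langle x_1-x_2,Jy_1-Jy_2\rangle$. Define $\Sigma(X)\in[1,\infty]$ by
$$\Sigma(X)^2=\sup\left\{\frac{[\mathbf x,\mathbf y]\,[\mathbf y,\mathbf x]}{[\mathbf x,\mathbf x]\,[\mathbf y,\mathbf y]}:\ x_1\ne x_2,\ y_1\ne y_2\right\}.$$

**Theorem 3.1.**

(i) *If $\sigma>\Sigma(X)$, every composition of two members of $\mathcal R_\sigma$ has at most one fixed point. If $1<\sigma<\Sigma(X)$, some such composition has at least two.*

(ii) *$\Sigma(X)=1$ if and only if $X$ is a Hilbert space.*

(iii) *$\Sigma(X)<\infty$ if and only if there are $c,L>0$ such that, for all $x,y\in X$,*
$$\langle x-y,Jx-Jy\rangle\ge c\|x-y\|^2,\qquad\|Jx-Jy\|\le L\|x-y\|. \tag{3.1}$$
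*In that case every member of $\mathcal R_\sigma$ is $L/(c\sigma)$-Lipschitz.*

*Proof.* (i) Suppose that $x_1\ne x_2$ are fixed by $T_2T_1$, and put $y_i=T_1x_i$. Then $y_1\neq y_2$, and (2.1) gives
$$[\mathbf y,\mathbf x]\ge\sigma[\mathbf y,\mathbf y],\qquad[\mathbf x,\mathbf y]\ge\sigma[\mathbf x,\mathbf x]. \tag{3.2}$$
Hence $\sigma\le\Sigma(X)$.

Conversely, take pairs for which the quotient defining $\Sigma(X)^2$ exceeds $\sigma^2$. Replacing $\mathbf y$ by $\lambda\mathbf y$ multiplies $[\mathbf x,\mathbf y]/[\mathbf x,\mathbf x]$ by $\lambda$ and $[\mathbf y,\mathbf x]/[\mathbf y,\mathbf y]$ by $1/\lambda$. A suitable real $\lambda\ne0$ therefore gives (3.2). Now extend $x_i\mapsto y_i$ and $y_i\mapsto x_i$ by Lemma 2.2.

For (ii) and (iii), put $h=x_1-x_2\ne0$ and $u=Jx_1-Jx_2$. If $\Sigma=\Sigma(X)$ is finite, the choice $\mathbf y=(k,0)$ gives
$$\langle h,Jk\rangle\langle k,u\rangle\le\Sigma^2\langle h,u\rangle\|k\|^2\qquad(k\in X). \tag{3.3}$$

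(ii) In a Hilbert space, $\Sigma=1$ by the Cauchy–Schwarz inequality. Conversely, let $\Sigma=1$, and take $k=h+se$ with $e\in X$ and small $s>0$. Divide (3.3) by $\langle h,Jk\rangle\langle h,u\rangle>0$, subtract $1$, and divide by $s$. This gives
$$\frac{\langle e,u\rangle}{\langle h,u\rangle}\le\frac{\langle e,Jk\rangle}{\langle h,Jk\rangle}.$$
Letting $s\to0$ and using both $e$ and $-e$, we see that $u$ is a multiple of $Jh$.

For linearly independent $x,h$ we thus have scalars $\lambda,\mu$ with
$$J(x+h)=Jx+\lambda Jh=Jh+\mu Jx.$$
Since $Jx$ and $Jh$ are linearly independent, $\lambda=\mu=1$. So $J$ is linear and $\|x\|^2=\langle x,Jx\rangle$ is a quadratic form.

(iii) Condition (3.1) gives $\Sigma\le L/c$, and with (2.1) it gives the Lipschitz bound.

Now let $\Sigma<\infty$. Inequality (3.3) is homogeneous in $h$ and in $u$ separately, so normalize $\|h\|=\|u\|=1$. For $k=h+\frac14J^{-1}u$ we have
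$$\langle k,u\rangle\ge\tfrac14,\qquad\langle h,Jk\rangle\ge\|k\|\left(\|k\|-\tfrac14\right)\ge\tfrac12\|k\|,\qquad\|k\|\le\tfrac54.$$
With $\delta=1/(10\Sigma^2)$ it follows that
$$\langle a-b,Ja-Jb\rangle\ge\delta\|a-b\|\,\|Ja-Jb\|\qquad(a,b\in X). \tag{3.4}$$
This is the Banach space form of the $\delta$-monotonicity studied by Kovalev [10].

Fix $x,h\in X$, put $u=J(x+h)-Jx$, and write $x=\|x\|e$ with $\|e\|=1$. Then $J(x\pm te)=Jx\pm tJe$. For $t\ge\|h\|$, add the two inequalities (3.4) with $a=x\pm te$ and $b=x+h$:
$$2t^2+2\langle h,u\rangle\ge2\delta(t-\|h\|)\|u\|.$$
Taking $t=(1+2/\delta)\|h\|$ yields $\|u\|\le(1+2/\delta)^2\|h\|$. The same argument applies to $J^{-1}$. Hence $J$ is bi-Lipschitz, and (3.4) gives (3.1). ∎

**Remark 3.1.** Condition (3.1) forces $X$ to be isomorphic to a Hilbert space [7]. In every other space, uniqueness fails however large $\alpha$ is. It also fails in the plane $\ell_p^2$, $p\ne2$, where $J$ is not bi-Lipschitz near $(1,0)$.

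### 3.2. Existence and compactness of fixed points

**Theorem 3.2.** *The following are equivalent.*

(i) *$X$ has property (L).*

(ii) *Every finite composition of members of $\mathcal R$ has a nonempty compact fixed point set, and all its orbits are relatively compact.*

(iii) *Every composition of two members of $\mathcal R$ has a compact, possibly empty, fixed point set.*

The proof needs three lemmas. Let $\mathcal N$ be the vector space of weakly null sequences in $X$, and fix a free ultrafilter $\mathcal U$ on $\mathbb N$. For $x\in X$ and $h,k\in\mathcal N$, put
$$|h|=\lim_{\mathcal U}\|h_n\|,\qquad f_x(h)=\tfrac12\lim_{\mathcal U}\|x+h_n\|^2,\qquad g_{x,h}(k)=\lim_{\mathcal U}\langle k_n,J(x+h_n)\rangle.$$
By fact 2, $g_{x,h}$ is the derivative of $f_x$ at $h$ for the seminorm $|\cdot|$, and it depends continuously on $h$. If $|h|>0$, fact 3 gives
$$g_{x,h}(h)=\lim_{\mathcal U}\langle h_n,J(x+h_n)-Jx\rangle>0.$$
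Finitely many limits along $\mathcal U$ can always be realized along one subsequence.

**Lemma 3.3.** *Property (L) holds if and only if $g_{x,h}$ is a multiple of $g_{0,h}$ whenever $x\in X$ and $|h|>0$.*

*Proof.* By passing to subsequences, (L) is equivalent to each $f_x$ being constant on every sphere $\{|h|=r\}$.

Suppose this holds and $g_{0,h}(e)=0$. Then $|h+se|=|h|+o(s)$. Rescaling $h+se$ to the sphere through $h$ gives $f_x(h+se)=f_x(h)+o(s)$. So $g_{x,h}$ vanishes on the kernel of $g_{0,h}$, as required.

Conversely, assume proportionality and let $|h|=|k|=r>0$. If $|h+k|>0$, radial projection of the segment $[h,k]$ is a differentiable path on the sphere. The derivative of $f_0$ along it vanishes, hence so does that of $f_x$. Thus $f_x(h)=f_x(k)$.

If $|h+k|=0$, choose $m(n)\to\infty$ such that $e_n=h_{m(n)}$ satisfies $\|e_n\|\to r$ and $\langle e_n,Jh_n\rangle\to0$. Then $g_{0,h}(e)=0$, so $|e\pm h|>0$. The previous case gives $f_x(h)=f_x(e)=f_x(k)$. ∎

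**Lemma 3.4.** *Suppose that $a_n\rightharpoonup a$, that $(b_n)$ is bounded, and that $\langle a_n-a,Jb_n\rangle\to\ell$. For every $\varepsilon>0$ there is a subsequence along which*
$$|\langle a_n-a_m,Jb_n-Jb_m\rangle-2\ell|<\varepsilon\qquad(n\ne m).$$

*Proof.* We may assume $Jb_n\rightharpoonup u$. The sequences $h_n=a_n-a$ and $v_n=Jb_n-u$ are weakly null, and $\langle h_n,v_n\rangle\to\ell$. Choose indices successively so that $\langle h_n,v_m\rangle$ and $\langle h_m,v_n\rangle$ are small for $n\neq m$. Then expand $\langle h_n-h_m,v_n-v_m\rangle$. ∎

For a nonempty bounded set $K\subset X^*$, define
$$\nu(K)=\sup\Big\{\limsup_n\,\sup_{u\in K}\langle k_n,u\rangle:\ k\in\mathcal N,\ \|k_n\|\le1\Big\}.$$
This quantity is monotone in $K$. It is unchanged by taking the closed convex hull or by adding a point.

If $\nu(K)=0$, then $K$ is relatively compact. Indeed, any sequence in $K$ has a subsequence of the form $J(x+h_n)$ with $h\in\mathcal N$. Then $\langle h_n,J(x+h_n)-Jx\rangle\to0$, so $h_n\to0$ by fact 3.

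**Lemma 3.5.** *If $X$ has property (L), $T\in\mathcal R_\sigma$, and $D\subset X$ is nonempty and bounded, then $\nu(JT(D))\le\sigma^{-1}\nu(JD)$.*

*Proof.* Let $z_n\in D$ and $k\in\mathcal N$ with $\|k_n\|\le1$. After passing to a subsequence, we may write $Tz_n=x+h_n$ with $h\in\mathcal N$ and assume that all scalar sequences below converge. It suffices to prove $g_{x,h}(k)\le\sigma^{-1}\nu(JD)$.

If $|h|=0$, then $g_{x,h}(k)=0$. Otherwise Lemma 3.3 and $g_{0,h}(k)\le|h|$ give $|h|\,g_{x,h}(k)\le g_{x,h}(h)$. Apply (2.1) to the pairs $z_n,z_m$, and use Lemma 3.4 on both sides with $\varepsilon\to0$. We obtain
$$\sigma g_{x,h}(h)\le\lim_n\langle h_n,Jz_n\rangle\le|h|\,\nu(JD).$$
The two inequalities prove the claim. ∎

*Proof of Theorem 3.2.* (i)⇒(ii). We follow Darbo's argument [6], in the dual space. Let $T$ be a finite composition and put $S=JTJ^{-1}$. By Lemmas 2.3 and 3.5, $S$ is continuous and there are $\theta<1$ and $C$ with
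$$\|Su\|\le\theta\|u\|+C,\qquad\nu(S(K))\le\theta\nu(K).$$
Take a closed ball $K_0$ with $S(K_0)\subset K_0$, and put $K_{j+1}=\overline{\operatorname{conv}}\,S(K_j)$. These sets are decreasing and weakly compact, and $\nu(K_j)\to0$. Their intersection is therefore nonempty, convex, norm compact and $S$-invariant. Schauder's theorem gives a fixed point.

The fixed point set $K$ of $S$ is closed and bounded, and $\nu(K)\le\theta\nu(K)$. So it is compact. An orbit $O$ starting at $u_0$ is bounded and equals $S(O)\cup\{u_0\}$, so $\nu(O)=0$ as well. Since $J$ is a homeomorphism, (ii) follows.

(ii)⇒(iii) is immediate.

(iii)⇒(i). Suppose that (L) fails. By Lemma 3.3 there are $x\in X$ and $h,e\in\mathcal N$, with $|h|>0$, such that
$$\frac{g_{x,h}(e)}{g_{x,h}(h)}>\frac{g_{0,h}(e)}{g_{0,h}(h)}.$$
Put $k=h+se$ with $s>0$ small. The inequality persists with $g_{0,k}$ in place of $g_{0,h}$. Multiplying by $s$ and adding $1$ gives
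$$\frac{g_{x,h}(k)}{g_{x,h}(h)}>\frac{g_{0,k}(k)}{g_{0,k}(h)},$$
where all four numbers are positive. We can therefore choose $\lambda>0$ and $\sigma>1$ with
$$\lambda g_{x,h}(k)>\sigma\lambda^2g_{0,k}(k),\qquad\lambda g_{0,k}(h)>\sigma g_{x,h}(h).$$

Put $a_n=x+h_n$ and $b_n=\lambda k_n$. Apply Lemma 3.4 to the four ordered pairs formed from these two sequences. Along a subsequence, both sequences are uniformly separated, and both $a_n\mapsto b_n$ and $b_n\mapsto a_n$ are $\sigma$-firm. Extend these mappings to $T_1,T_2\in\mathcal R_\sigma$. Then $T_2T_1$ fixes every $a_n$, contradicting (iii). ∎

### 3.3. Two proximal mappings can simulate any Lipschitz mapping

For a proper lower semicontinuous convex function $f$, the resolvent of $\partial f+\alpha J$ is the proximal mapping
$$x\longmapsto\operatorname*{argmin}_y\Big\{f(y)+\tfrac{1+\alpha}2\|y\|^2-\langle y,Jx\rangle\Big\}.$$
Let $\mathbb B$ be the closed unit ball of $\ell_2$. In this subsection, $|\cdot|$ denotes a Hilbert norm.

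**Theorem 3.6.** *Suppose that $X$ contains $\ell_2\oplus_p\ell_2$ isometrically, where $1<p<\infty$ and $p\ne2$. There is a linear mapping $\iota:\ell_2\to X$, a multiple of an isometry, with the following property. For every $\alpha>0$ and every Lipschitz mapping $F:\mathbb B\to\mathbb B$, there is a Lipschitz convex function $f$ on $X$ such that the resolvents $T_1$ and $T_2$ of*
$$\partial f+\alpha J\qquad\text{and}\qquad N_{\iota(\mathbb B)}+\alpha J$$
*satisfy*
$$T_2T_1(X)\subset\iota(\mathbb B),\qquad T_2T_1\iota\xi=\iota F\xi\quad(\xi\in\mathbb B).$$
*Here $N_{\iota(\mathbb B)}$ is the normal cone operator.*

*Proof.* Put $\sigma=1+\alpha$, and identify the given subspace with
$$W=(\ell_2\oplus_2\mathbb R)\oplus_p(\ell_2\oplus_2\mathbb R).$$
For $w=(w_1,w_2)$ with nonzero components,
$$J^Ww=(\beta_1w_1,\beta_2w_2),\qquad\beta_i=(|w_i|/\|w\|)^{p-2}. \tag{3.5}$$
The construction rests on two features of this formula. The mapping $J^W$ is linear on each set $\{|w_1|=t_1,\ |w_2|=t_2\}$. Also, the ratio $\beta_1/\beta_2=(t_1/t_2)^{p-2}$ can be any positive number.

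Define $\iota\xi=((\xi,0),(\xi,0))$. Then $J^W\iota\xi=c\,\iota\xi$ with $c=2^{2/p-1}$, and $\iota^*J\iota\xi=2c\xi$. The variational inequality defining $T_2$ shows that
$$T_2y=\iota P\Big(\frac{\iota^*Jy}{2c\sigma}\Big)\qquad(y\in X), \tag{3.6}$$
where $P$ is the metric projection of $\ell_2$ onto $\mathbb B$. In particular, $T_2(X)\subset\iota(\mathbb B)$.

Put $\lambda=c/(4\sigma)$ and $M=2c\sigma\operatorname{Lip}(F)+\lambda$. Since $2\sigma\lambda^2=c\lambda/2$, we can choose $\rho\in(0,1)$ so small that
$$2\sigma\left[\Big(\lambda+\frac{M\rho}{1-\rho}\Big)^2+\frac{M^2\rho}{(1-\rho)^2}\right]\le c\lambda. \tag{3.7}$$
Fix the ratio $t_1/t_2$ so that $\beta_1/\beta_2=\rho$. This determines both $\beta_1$ and $\beta_2$. For $\xi\in\mathbb B$, put
$$k_2(\xi)=\frac{2c\sigma F\xi-\lambda\xi}{\beta_2-\beta_1},\qquad k_1(\xi)=\frac{\lambda}{\beta_1}\xi-k_2(\xi).$$
Then
$$k_1+k_2=\frac\lambda{\beta_1}\xi,\qquad\beta_1k_1+\beta_2k_2=2c\sigma F\xi. \tag{3.8}$$

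Keeping their ratio fixed, take $t_i>2\sup_\xi|k_i(\xi)|$. Define $y(\xi)=(y_1(\xi),y_2(\xi))\in W$ by
$$y_i(\xi)=\Big(k_i(\xi),\sqrt{t_i^2-|k_i(\xi)|^2}\Big).$$
By (3.5), (3.6) and (3.8), we have $T_2y(\xi)=\iota F\xi$. It remains to choose $f$ so that $T_1\iota\xi=y(\xi)$.

For $\xi,\xi'\in\mathbb B$, let $\Delta$ denote the value at $\xi'$ minus the value at $\xi$. The square root is a $1$-Lipschitz function of $k_i$ on the ball of radius $t_i/2$, so $|\Delta y_i|^2\le2|\Delta k_i|^2$. Also,
$$\beta_1|\Delta k_1|\le\Big(\lambda+\frac{M\rho}{1-\rho}\Big)|\Delta\xi|,\qquad\beta_1\beta_2|\Delta k_2|^2\le\frac{M^2\rho}{(1-\rho)^2}|\Delta\xi|^2.$$
Hence (3.7) gives
$$\sigma\sum_{i=1}^2\beta_i|\Delta y_i|^2\le\frac{c\lambda}{\beta_1}|\Delta\xi|^2. \tag{3.9}$$

Set
$$\psi(\xi)=\frac{c\lambda}{2\beta_1}|\xi|^2,\qquad s(\xi)=J\iota\xi-\sigma Jy(\xi)\in X^*.$$
Since $|y_i|=t_i$ is constant, $\langle\Delta y_i,y_i(\xi)\rangle=-\frac12|\Delta y_i|^2$. By (3.8) and (3.9),
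$$\Delta\psi-\langle\Delta y,s(\xi)\rangle=\frac{c\lambda}{2\beta_1}|\Delta\xi|^2-\frac\sigma2\sum_{i=1}^2\beta_i|\Delta y_i|^2\ge0. \tag{3.10}$$
Define
$$f(z)=\sup_{\xi\in\mathbb B}\{\psi(\xi)+\langle z-y(\xi),s(\xi)\rangle\}.$$
This function is convex and Lipschitz, because $\psi$, $y$ and $s$ are bounded. By (3.10), $f(y(\xi))=\psi(\xi)$ and $s(\xi)\in\partial f(y(\xi))$. The last inclusion says that $T_1\iota\xi=y(\xi)$. ∎

**Corollary 3.7.** *Under the hypothesis of Theorem 3.6, for every $\alpha>0$ there are proximal mappings $T_1,T_2\in\mathcal R_{1+\alpha}$ with*
$$\inf_{x\in X}\|T_2T_1x-x\|>0.$$

*Proof.* Take $F$ from Lemma 2.5 and put $T=T_2T_1$. Suppose that $\|Tx_n-x_n\|\to0$. Then $z_n=Tx_n\in\iota(\mathbb B)$, and $(x_n)$ is bounded. Lemma 2.3 gives $\|Tz_n-z_n\|=\|Tz_n-Tx_n\|\to0$, contrary to the choice of $F$. ∎

**Corollary 3.8.** *Let $\mu$ be $\sigma$-finite and $1<p<\infty$. Every finite composition of members of $\mathcal R$ on $L_p(\mu)$ has a fixed point if and only if $p=2$ or $\mu$ is purely atomic.*

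*Proof.* In these two cases the space has property (L), and Theorem 3.2 applies. Otherwise it contains $L_p[0,1]\oplus_pL_p[0,1]$ isometrically. Independent Gaussian variables span an isometric copy of $\ell_2$ in each summand, so Corollary 3.7 applies. ∎

**Remark 3.2.** For $1<p<2$, these counterexamples lie in the class of 2-uniformly convex and uniformly smooth spaces used in [7]. Taking $X=\ell_2\oplus_p\ell_2$ with $p$ near $2$ gives counterexamples at Banach–Mazur distance arbitrarily close to $1$ from Hilbert space.

## 4. Density of compositions in non-Hilbert spaces

If the number of resolvents is unrestricted, no special subspace is needed to lose contractivity.

**Theorem 4.1.** *Let $X$ be infinite-dimensional and not a Hilbert space. For every compact $K\subset X$, continuous $F:K\to X$ and $\varepsilon>0$, there are $T_1,\dots,T_m\in\mathcal R$ such that*
$$\|T_m\cdots T_1x-Fx\|<\varepsilon\qquad(x\in K).$$

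The proof adapts several ideas from approximation theory: the role of non-polynomiality [11], closure under flows [12], shears [1], and doubling the dimension [17]. The point here is that a non-Euclidean norm itself supplies the nonlinearity.

Let $Z\subset X$ be an $n$-dimensional subspace that is not Euclidean. Identify $Z^*$ with $\mathbb R^n$ and put $H(u)=\frac12\|u\|_{Z^*}^2$, so that $\nabla H=(J^Z)^{-1}$. For an affine monotone mapping $A:Z\to Z^*$ and $\sigma>1$, define
$$R_{A,\sigma}=(\sigma I+A\circ\nabla H)^{-1}:Z^*\to Z^*.$$
It is everywhere defined by Lemma 2.1. The mapping
$$x\longmapsto\nabla H\big(R_{A,\sigma}((Jx)|_Z)\big) \tag{4.1}$$
satisfies (2.1), so it belongs to $\mathcal R_\sigma$. In particular, $R_{A,\sigma}$ is continuous. Composing the mappings (4.1) corresponds to composing the $R_{A,\sigma}$.

Let $\mathcal G$ be the closure of all finite compositions of the $R_{A,\sigma}$ under locally uniform convergence. It is a semigroup. Taking $A$ constant and $\sigma\downarrow1$ shows that it contains all translations.

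Let $\mathcal T$ be the closed linear span in $C^1(\mathbb R^n)$ of the affine functions and the translates of $H$. Here $C^1(\mathbb R^n)$ carries the topology of locally uniform convergence of functions and gradients.

**Lemma 4.2.** *Let $\psi\in\mathcal T$ and let $S$ be skew-symmetric. If $S\nabla\psi$ is Lipschitz, its time-one flow belongs to $\mathcal G$.*

*Proof.* Let $\mathcal V$ be the set of continuous vector fields $V$ for which there are $G_t\in\mathcal G$ with
$$G_t(u)=u+tV(u)+o(t)\qquad(t\downarrow0),$$
locally uniformly in $u$. Composition shows that $\mathcal V$ is a convex cone, and a diagonal argument shows that it is closed under locally uniform limits. It contains the constant fields and is invariant under translation of the argument.

Put $v=R_{-tS,\,1+t^2}(u)$, so that
$$(1+t^2)v-tS\nabla H(v)=u.$$
Pairing with $\nabla H(v)$ gives $\|v\|\le\|u\|$. Hence $v=u+O(t)$, and then $v=u+tS\nabla H(u)+o(t)$, locally uniformly. Thus $S\nabla H\in\mathcal V$.

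The same holds for $-S$, so $S\nabla\psi\in\mathcal V$ for every $\psi\in\mathcal T$. If this field is Lipschitz, the $N$th iterates of $G_{1/N}$ converge locally uniformly to its time-one flow. This is the usual Gronwall estimate for Euler's method with local error $o(1/N)$. ∎

**Lemma 4.3.** *There is a Euclidean structure on $Z^*$ for which $\mathcal G$ contains $SO(n)$ and every mapping*
$$(a,b)\longmapsto(a,b+\varphi(a))\qquad\text{on }Z^*=E\oplus E^\perp, \tag{4.2}$$
*where $E$ is a subspace and $\varphi:E\to E^\perp$ is continuous.*

*Proof.* Let $H_1=H*\rho$, where $\rho$ is a smooth compactly supported probability density. Since $H$ is strictly convex, each second directional derivative $\partial_v^2H$, $v\ne0$, is a positive measure that charges every nonempty open set. Therefore $D^2H_1(0)$ is positive definite.

By homogeneity,
$$r^2H_1(u/r)=\int H(u-ra)\rho(a)\,da,$$
and this function lies in $\mathcal T$. Subtract its first-order Taylor polynomial at $0$ and let $r\to\infty$. It follows that $\frac12\langle D^2H_1(0)u,u\rangle$ lies in $\mathcal T$. Choose coordinates in which this Hessian is the identity. Lemma 4.2 then gives $e^S\in\mathcal G$ for every skew-symmetric $S$, that is, $SO(n)\subset\mathcal G$.

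Since $Z$ is not Euclidean, $H$ is not a polynomial. The support of its distributional Fourier transform $\widehat H$ therefore contains some $\xi\ne0$. As $H$ is even and homogeneous, the support contains $t\xi$ for all $t\neq0$.

A continuous linear functional annihilating $\mathcal T$ is a compactly supported distribution $\mu$ whose reflection satisfies $\check\mu*H=0$. Its Fourier transform is smooth and must vanish on the support of $\widehat H$. By the Hahn–Banach theorem,
$$u\longmapsto\sin(t\langle\xi,u\rangle+\theta)$$
belongs to $\mathcal T$ for all real $t,\theta$.

Every $v\perp\xi$ has the form $S\xi$ with $S$ skew-symmetric. The field $\cos(t\langle\xi,u\rangle+\theta)v$ is constant along its own trajectories. Lemma 4.2 and conjugation by rotations now show that $\mathcal G$ contains every shear
$$u\longmapsto u+\cos(\langle\eta,u\rangle+\theta)v\qquad(v\perp\eta).$$
Composing shears with $\eta\in E$ and $v\in E^\perp$ gives (4.2) for every trigonometric polynomial $\varphi$. These polynomials are dense for locally uniform convergence. ∎

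*Proof of Theorem 4.1.* The functions $x\mapsto\langle z,Jx\rangle$, $z\in X$, separate the points of $K$. A partition of unity and the Stone–Weierstrass theorem give a finite-dimensional subspace $Z_0\subset X$ and a continuous mapping $G:Z_0^*\to Z_0$ such that
$$\|G((Jx)|_{Z_0})-Fx\|<\varepsilon/2\qquad(x\in K).$$
Enlarge $Z_0$ so that it contains a plane where the parallelogram law fails. Choose $Z\supset Z_0$ with $\dim Z=2\dim Z_0$, and put
$$\Pi x=(J^{Z_0})^{-1}((Jx)|_{Z_0}).$$
Then $\sigma^{-1}\Pi\in\mathcal R_\sigma$ for every $\sigma>1$.

Give $Z^*$ the Euclidean structure of Lemma 4.3. Let $E^\perp$ be the annihilator of $Z_0$, and identify $E$ with $Z_0^*$ by restriction. If $a=(Jx)|_{Z_0}$, then
$$J^Z\Pi x=(a,\gamma(a))$$
for a continuous mapping $\gamma:E\to E^\perp$.

Put $\Phi=J^{Z_0}G$, and choose a linear isometry $U$ of $E$ onto $E^\perp$. Apply (4.2) with $\varphi=U\Phi-\gamma$, followed by the rotation $(a,b)\mapsto(U^{-1}b,-Ua)$. The result is an element $R\in\mathcal G$ with
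$$R(a,\gamma(a))=(\Phi(a),-Ua).$$
Consequently,
$$\Pi\big(\nabla H(R(J^Z\Pi x))\big)=G((Jx)|_{Z_0}).$$

Approximate $R$ by a finite composition of the $R_{A,\sigma}$, uniformly on a bounded neighbourhood of $J^Z\Pi(K)$. Then replace both copies of $\Pi$ by $\tau^{-1}\Pi$ with $\tau>1$ close to $1$. By (4.1), we obtain a composition of members of $\mathcal R$ that is within $\varepsilon$ of $F$ on $K$. ∎

**Remark 4.1.** In a Hilbert space every limit of such compositions is nonexpansive. So the density in Theorem 4.1 holds exactly when $X$ is not a Hilbert space.

## 5. Conclusions

The contractive behaviour of one resolvent of an $\alpha$-monotone operator does not pass to compositions. Uniqueness of fixed points for all $\alpha>0$ characterizes Hilbert spaces, and existence together with compactness characterizes property (L). In $L_p[0,1]$, $p\ne2$, no size of the monotonicity constant guarantees even existence. A convergence theory for (1.1) in Banach spaces therefore needs further hypotheses, such as a common fixed point, or (3.1) together with a large $\alpha$.

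We have not proved that existence alone forces property (L). When (L) fails, Theorem 3.2 gives a noncompact fixed point set, whereas our construction of an empty one uses a copy of $\ell_2\oplus_p\ell_2$. It remains open whether every uniformly convex and uniformly smooth space without (L) has a finite composition of members of $\mathcal R$ with no fixed point.
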